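# A Short Proof of Submodularity for Sensor Placement in Water Distribution Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Krause *et al.* (2008) that the expected penalty reduction of a sensor placement is *submodular*, provided each intrusion incurs a finite penalty that is nondecreasing in the time of first detection. We prove the theorem in full by writing it, for one intrusion, as the statement that a sum of two nonnegative numbers is at least as large as one of them. The proof treats no separate cases, makes no reduction to facility location, and uses no formula for the gain of a sensor. The same reasoning gives the known online bound without the usual telescoping step, and hence the $1-1/e$ greedy guarantee for sensors of equal cost. The simplification is modest: earlier proofs are already short, and ours streamlines a folklore argument.

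**Keywords:** Sensor placement, contamination detection, submodularity, greedy algorithm.

## Introduction

The harm caused by a contaminant in a drinking water network grows until some sensor raises an alarm. Since only a few locations can be monitored, one would like to select them with a guarantee on the harm prevented. Krause *et al.* (2008) obtained such guarantees from their main result, Theorem 1: if penalties are finite and nondecreasing in the detection time, then the expected penalty reduction is submodular.

In this paper, we give a short proof of this theorem. The usual proofs determine what a new sensor gains at two different placements, and then compare the answers. We instead measure all improvements from the smaller placement. For any one intrusion, the improvement from making several additions together *equals* the improvement from one of them, the one that detects first. No improvement needs to be calculated. This approach has the following advantages:

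- It proves the theorem under its original hypotheses, including empty placements, ties and undetected intrusions.
- It uses only two facts about the model, both immediate from the definitions and both also used by the usual proofs.
- It applies unchanged to any number of additions, and so yields the online bound directly.

## Related work

Krause *et al.* (2008) prove the theorem by distinguishing three cases, according to how the detection time of the new sensor compares with those of the two placements. They note the connection to Nemhauser *et al.* (1978), whose examples of submodular functions include the facility location objective, a sum of maxima. The greedy guarantee for that objective is due to Cornuéjols *et al.* (1977). Submodularity also follows by sorting the weights and decomposing each maximum into coverage terms (*cf.* Bilmes 2022).

The shortest proof we have found in print writes the objective of one scenario as $f(\mathcal A)=\max_{a\in\mathcal A}w_a$. It derives the formula $\max\{0,w_s-f(\mathcal A)\}$ for the gain of a sensor $s$, and observes that this expression is nonincreasing in $\mathcal A$. Recent accounts of this classical proof are given by Alexanderian (2025, Lemma 4.1), Dutta *et al.* (2026, Example 2.4) and He *et al.* (2026, Theorems 3.1 and 3.3).

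Closest to our proof is a folklore argument in the style of Topkis (1978). It adds the relations
$$f(\mathcal X\cup\mathcal Y)=\max\{f(\mathcal X),f(\mathcal Y)\},\qquad f(\mathcal X\cap\mathcal Y)\le\min\{f(\mathcal X),f(\mathcal Y)\}$$
to obtain the union–intersection form of submodularity. Measuring from a common base is not our idea either: Lehmann *et al.* (2006) characterize submodular valuations as those whose marginal valuations are all subadditive. Our contribution is to combine these two observations and apply them directly to detection times. We do not invoke any of the cited results in our proofs.

## Sensor placement objectives

We use the model of Krause *et al.* (2008). Let $\mathcal S$ be a finite set of *sensor locations*, and let $\mathcal I$ be a finite set of *intrusion scenarios* with probabilities $P(i)$. A sensor at $s$ detects scenario $i$ at time $T(s,i)\in[0,\infty]$, where $\infty$ means never. A *placement* $\mathcal A\subseteq\mathcal S$ detects it at time
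$$T(\mathcal A,i)=\min_{s\in\mathcal A}T(s,i),\qquad T(\emptyset,i)=\infty .$$
Each scenario has a nondecreasing *penalty function* $\pi_i:[0,\infty]\to\mathbb R$. The *penalty reduction* and its expectation are
$$R(\mathcal A,i)=\pi_i(\infty)-\pi_i(T(\mathcal A,i)),\qquad R(\mathcal A)=\sum_{i\in\mathcal I}P(i)R(\mathcal A,i).$$
In particular, $R(\emptyset)=0$.

**Properties of the penalty reduction.** We need two facts about a fixed scenario $i$.

**(M)** *If $\mathcal A\subseteq\mathcal X$, then $R(\mathcal A,i)\le R(\mathcal X,i)$.* Indeed, $T(\mathcal X,i)\le T(\mathcal A,i)$, and $\pi_i$ is nondecreasing.

**(U)** *A union of one or more placements has the same penalty reduction as one of them.* Indeed, its detection time is the least of their detection times.

**Theorem 1** (Krause *et al.*, 2008)**.** *In the model above, $R$ is submodular. That is, for all $\mathcal A\subseteq\mathcal B\subseteq\mathcal S$ and all $s\in\mathcal S$,*
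$$R(\mathcal B\cup\{s\})-R(\mathcal B)\le R(\mathcal A\cup\{s\})-R(\mathcal A). \tag{1}$$

All proofs appear after the references.

**Example.** Suppose that the penalty is the time to detection, and that $\mathcal A$, $\mathcal B$ and $s$ detect an intrusion after 9, 5 and 3 hours. Relative to $\mathcal A$, enlarging to $\mathcal B$ saves 4 hours, and adding $s$ saves 6. Doing both saves one of these two amounts, here 6, and thus at most $4+6$. Subtracting 4 from both sides gives $2\le 6$, which is (1).

**Comparison with earlier proofs.** Table 1 compares four proofs. Each uses (M), a form of (U), and an average over scenarios, so the table lists only the remaining steps. Relative to the first two proofs, ours removes the evaluation of the two gains. Relative to the folklore proof, it removes only the bookkeeping listed, and we do not claim a different underlying idea.

| Proof | Further steps |
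|---|---|
| Krause *et al.* (2008) | Split into three cases; compare the two gains in each |
| Formula for the gain | Rewrite $R(\cdot,i)$ as a maximum; derive the formula; use monotonicity of $\max\{0,\cdot\}$ |
| Folklore | Express the union by a maximum; bound the intersection by a minimum; use $\max\{x,y\}+\min\{x,y\}=x+y$; specialize to (1) |
| This paper | Bound one term of a nonnegative sum by the sum |

Table 1: Steps used in addition to (M), (U) and averaging.

## Algorithms for optimization

Assume now that all sensors have equal cost. Fix an integer $k$ with $1\le k\le|\mathcal S|$, and let $\mathcal A^*$ maximize $R$ among placements of at most $k$ sensors. Write $\delta_s(\mathcal A)=R(\mathcal A\cup\{s\})-R(\mathcal A)$, which is nonnegative by (M).

### Online bounds

Krause *et al.* (2008) use the following inequality to certify the quality of an arbitrary placement.

**Theorem 2** (*cf.* Nemhauser *et al.*, 1978)**.** *In the model above, all placements $\mathcal A$ and $\mathcal C$ satisfy*
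$$R(\mathcal C)\le R(\mathcal A)+\sum_{s\in\mathcal C}\delta_s(\mathcal A). \tag{2}$$
*In particular, $R(\mathcal A^*)-R(\mathcal A)$ is at most the sum of the $k$ largest gains $\delta_s(\mathcal A)$, $s\in\mathcal S$.*

The standard derivation first proves submodularity, then adds the sensors of $\mathcal C$ one at a time and bounds each term of a telescoping sum. Our argument needs neither step, since it simply has more than two terms on the right. Bounding the optimum one scenario at a time is in the spirit of the Lagrangian bound of Cornuéjols *et al.* (1977).

### The greedy algorithm

Let $\mathcal A_0=\emptyset$, and obtain $\mathcal A_{j+1}$ from $\mathcal A_j$ by adding a location $s$ that maximizes $\delta_s(\mathcal A_j)$.

**Corollary 3** (Cornuéjols *et al.*, 1977; Nemhauser *et al.*, 1978)**.** *In the model above, with sensors of equal cost, $R(\mathcal A_k)\ge(1-1/e)R(\mathcal A^*)$.*

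The passage from Theorem 2 to Corollary 3 is the classical one, and we include it for completeness.

## Conclusions

We proved that the expected penalty reduction is submodular whenever penalties are finite and nondecreasing in the detection time. For a single intrusion, additional sensors never hurt, and several additions together achieve exactly what one of them achieves. With two additions, these facts give submodularity. With one addition for each sensor of an optimal placement, they give the online bound.

## Proofs

*Proof of Theorem 1.* For every scenario $i$,
$$R(\mathcal B\cup\{s\},i)-R(\mathcal A,i)\le\big[R(\mathcal B,i)-R(\mathcal A,i)\big]+\big[R(\mathcal A\cup\{s\},i)-R(\mathcal A,i)\big],$$
because both brackets are nonnegative by (M), and the left side is one of them by (U), applied to $\mathcal B\cup\{s\}=\mathcal B\cup(\mathcal A\cup\{s\})$. Subtracting the first bracket from both sides and averaging over $i$ gives (1). □

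*Proof of Theorem 2.* For $\mathcal C=\emptyset$, inequality (2) follows from (M). Otherwise, for every scenario $i$,
$$R(\mathcal A\cup\mathcal C,i)-R(\mathcal A,i)\le\sum_{s\in\mathcal C}\big[R(\mathcal A\cup\{s\},i)-R(\mathcal A,i)\big],$$
because all brackets are nonnegative by (M), and the left side is one of them by (U). Since $R(\mathcal C,i)\le R(\mathcal A\cup\mathcal C,i)$ by (M), averaging over $i$ gives (2). For the last claim, take $\mathcal C=\mathcal A^*$, and use that $|\mathcal A^*|\le k$ and that all gains are nonnegative. □

*Proof of Corollary 3.* Let $g_j=R(\mathcal A^*)-R(\mathcal A_j)$. The largest gain at $\mathcal A_j$ is $g_j-g_{j+1}$, so Theorem 2 gives $g_j\le k(g_j-g_{j+1})$. Equivalently, $g_{j+1}\le(1-1/k)g_j$. Since $g_0=R(\mathcal A^*)\ge0$, we conclude that $g_k\le(1-1/k)^kR(\mathcal A^*)\le R(\mathcal A^*)/e$. □
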